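# The Price of Round-Robin in Budgeted Learning of Belief Net Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that pays for each feature value can buy complete instances, as the round-robin algorithm does, or a larger number of partial ones. Round-robin is known to be suboptimal for some belief networks. We ask how much it can lose, and which property of the structure controls the loss. We consider binary networks with uniform costs and BDe priors, and score a learner by its expected KL divergence. We first treat trees with large budgets. Here round-robin is within a factor 2 of the best allocation, and it is optimal for every prior exactly when the tree is a path. Sequential policies, however, can gain a factor linear in the number of variables, even on a path. We then prove our main result: over networks of treewidth $w$, the worst-case ratio between round-robin and the best allocation is $\Theta(2^{3w/2})$. The upper bound holds at every sample size and does not depend on the number of variables. The lower bound uses networks built from error-correcting codes.

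## 1. Introduction

Suppose a clinic has settled on the structure of a belief network over $d$ binary tests, and holds a grant that pays for $\mathcal B$ individual test results, or "probes". The simplest plan, *round-robin*, runs every test on $\mathcal B/d$ patients. It needs no optimization, and it keeps the posterior in closed form. Plans that leave holes in the data generally lead to mixture posteriors with exponentially many components. Before accepting that burden, the clinic would like to know how much such a plan could gain.

Li, Póczos, Szepesvári and Greiner (2010) introduced this *budgeted distribution learning* problem. They report that round-robin is an optimal allocation for a complete 2-node network with uniform costs and BDe priors. They also give examples where it is suboptimal because the prior is not BDe, the costs differ, or the structure is incomplete. The third case matters most, as belief networks are useful precisely when they are far from complete. We therefore keep the first two conditions, and ask how large the loss can be for a given structure. We call this the *price of round-robin*.

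Section 2 defines the price. Section 3 analyzes trees, first for allocations and then for sequential policies. Section 4 turns to general structures, and shows that the worst price at treewidth $w$ is $\Theta(2^{3w/2})$. Hence the parameter that makes exact inference tractable also keeps round-robin within a constant factor of every allocation. The Appendix contains all proofs.

### 1.1. Related Work

The closest work is that of Li et al. (2010), whose objective comes from Tong & Koller (2001). Their examples show that a loss exists, but do not bound it. We know of no earlier bound on this loss in terms of treewidth.

Lizotte et al. (2003) also purchase individual feature values, but seek a classifier. Dasarathy et al. (2016) and Scarlett & Cevher (2017) count observed values in order to recover an unknown graph. Our task differs as the graph is known and the goal is the distribution. Statisticians have compared "planned missingness" designs with complete data of equal cost, for regression and latent variable models (Rhemtulla et al., 2016) and for instrumental variables (Mareis, 2026). Those studies evaluate particular models, whereas we seek the worst case over a class of structures.

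Our bounds on the risk of an allocation follow the method of Barnes et al. (2020): bound the trace of the Fisher information, then apply the van Trees inequality (Gill & Levit, 1995). Their general trace bound for a $k$-bit observation grows as $2^k$. They obtain linear growth for sub-Gaussian scores, but that constant is unbounded as CPtable entries approach 0 or 1. We obtain growth linear in the number of probes from the graph alone, uniformly over the tables.

We also borrow the vector representation of disjoint paths (Mason, 1972; Lindström, 1973), and the idea of locating a fault from a short syndrome (Hamming, 1950), which is familiar in circuit testing (Frohwerk, 1977).

## 2. The Price of Round-Robin

Let $\mathcal G$ be a directed acyclic graph on $V=\{1,\dots,d\}$. Node $i$ carries a binary variable $X_i$ with parents $\mathbf U_i$. A *row* $r=(i,\mathbf u)$ has the parameter $\theta_r=P(X_i=1\mid \mathbf U_i=\mathbf u)\in(0,1)$, and $D$ is the number of rows. We write $p_r=p_r(\theta)=P_\theta(\mathbf U_i=\mathbf u)$, which does not depend on $\theta_r$.

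An *allocation* $A$ fixes sets $S_1,S_2,\ldots\subseteq V$ in advance, and observes the variables $S_j$ of the $j^{th}$ instance. The instances are independent given $\theta$, and the cost is $|A|=\sum_j|S_j|$. With $\bar\theta$ the posterior mean and $\mathrm{kl}$ the Bernoulli divergence, the risk is

$$J(A)=\mathbb E\,\mathrm{KL}(p_\theta\|p_{\bar\theta})=\sum_r\mathbb E\big[p_r\,\mathrm{kl}(\theta_r,\bar\theta_r)\big].\tag{1}$$

**Assumption A1** Every probe costs 1. The parameters have independent priors $\theta_r\sim\mathrm{Beta}(\alpha_r,\beta_r)$ with $\alpha_r,\beta_r\ge1$. For some $a>0$ and some parameter vector $\theta^*$,
$$\alpha_r=a\,p_r(\theta^*)\,\theta_r^*,\qquad \beta_r=a\,p_r(\theta^*)(1-\theta_r^*).$$

This is the BDe prior with equivalent sample size $a$ and prior network $(\mathcal G,\theta^*)$ (Heckerman et al., 1995).

**Definition 1.** *Let $\mathrm{RR}_n$ be the allocation of $n$ complete instances. The **price of round-robin** is*
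$$\Pi(\mathcal G)=\sup_{\text{priors}}\ \sup_{n\ge1}\ \frac{J(\mathrm{RR}_n)}{\min_{|A|\le nd}J(A)},$$
*where the priors satisfy A1. The large-budget price $\Pi_\infty(\mathcal G)$ replaces $\sup_n$ with $\limsup_{n\to\infty}$. The price $\Pi^{\rm seq}_\infty(\mathcal G)$ further replaces allocations with sequential policies, which may choose each probe using the earlier responses.*

Clearly $1\le\Pi_\infty\le\Pi$. To measure what a partial instance reveals, define for $r=(i,\mathbf u)$

$$\psi_r=\frac{\mathbf 1\{\mathbf U_i=\mathbf u\}(X_i-\theta_r)}{\sqrt{\theta_r(1-\theta_r)}},\qquad v_r(S)=\frac{1}{p_r}\,\mathbb E_\theta\big[\mathbb E_\theta[\psi_r\mid \mathbf X_S]^2\big].$$

The $\psi_r$ are the rescaled scores of a complete instance. They are centered and orthogonal, with $\mathbb E_\theta\psi_r^2=p_r$. Thus $v_r(S)\in[0,1]$ is the fraction of the Fisher information about $\theta_r$ that remains when only $S$ is probed.

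## 3. Tree Models

In this section $\mathcal G$ is connected, $d\ge2$, and each node has at most one parent.

### 3.1. Allocations

**Proposition 1.** *If the tree $\mathcal G$ has $d_3$ nodes of degree at least 3, then*
$$\frac d{d-d_3}\le\Pi_\infty(\mathcal G)\le\frac{2d}{d+2}.$$
*The two bounds coincide when every degree is 1 or 3. Moreover, $\Pi_\infty(\mathcal G)=1$ if and only if the tree is a path.*

To illustrate, take one disease with three symptoms, where the price is exactly $4/3$. If each symptom nearly always agrees with the disease, a majority vote reveals both the disease and which symptom, if any, is in error. The fourth probe then adds almost nothing. On a path, no allocation gains a constant factor in this way, although the structure is far from complete.

### 3.2. Sequential Policies

Li et al. showed that sequential policies can beat allocations. The gain can be very large.

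**Proposition 2.** *Every structure has $\Pi_\infty^{\rm seq}\le d$. The chain $X_1\to\dots\to X_d$ has $\Pi_\infty^{\rm seq}\ge d/2$, although $\Pi_\infty=1$.*

The policy probes the two ends of each instance, and looks inside only when they disagree.

## 4. General Structures

The *treewidth* of a network is that of its moral graph. Hence treewidth at most $w$ means that there is a tree decomposition with bags of size at most $w+1$, in which each *family* (a node with its parents) lies in some bag.

**Proposition 3 (main result).** *Every network of treewidth at most $w$ satisfies*
$$\Pi(\mathcal G)\le416\cdot2^{3w/2}.$$
*For every $w$, some network of treewidth at most $w$ satisfies*
$$\Pi_\infty(\mathcal G)\ge2^{3w/2}/6000.$$

We have not optimized the constants. By Proposition 2, no bound in terms of $w$ alone holds against sequential policies.

### 4.1. What a Partial Instance Can Reveal

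The upper bound rests on two different limits on the information per probe.

**Proposition 4.** *If $\mathcal G$ has treewidth at most $w$, then for every $\theta$ and $S\subseteq V$,*
$$\text{(i)}\ \ \sum_r v_r(S)\le8\cdot4^w|S|,\qquad\qquad\text{(ii)}\ \ \sum_rp_r\,v_r(S)\le4\cdot2^w|S|.$$

Part (i) gives each row weight one, while part (ii) gives each node total weight one. For large $\mathcal B$, they force every allocation to have risk at least of order $D^2/(4^w\mathcal B)$ and $d^2/(2^w\mathcal B)$, respectively. The geometric mean of these is $dD/(2^{3w/2}\mathcal B)$, while round-robin has risk about $dD/(2\mathcal B)$.

### 4.2. Networks That Attain the Bound

In a *parity network*, the roots are fair coins. Every other node is a *gate*. It takes the XOR of a designated subset of its parents, and is then flipped by an independent *fault* of probability $\varepsilon$. The *syndrome* of a gate on $S$ is the vector in $\mathbb F_2^S$ marking the variables that a single fault there would flip.

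**Definition 2.** *A set $S$ **diagnoses** a parity network if $S$ contains the roots, the parents of each gate are jointly uniform when there are no faults, and the gates have distinct nonzero syndromes on $S$.*

**Proposition 5.** *If $S$ diagnoses a parity network, then $v_r(S)\to1$ for every row as $\varepsilon\to0$.*

We assemble such networks from blocks.

**Definition 3.** *A **$q$-block** is a parity network with $q$ roots, called inputs, and $q$ distinguished gates, called outputs, such that:*

- *(B1) without faults, the inputs map bijectively to the outputs, and the parents of each gate are jointly uniform;*
- *(B2) the syndromes of the gates on the outputs are distinct and have odd weight;*
- *(B3) the moral graph has a path decomposition with bags of size at most $q+2$, whose end bags contain the inputs and the outputs respectively.*

**Proposition 6.** *For every $q\ge6$ there is a **dense** $q$-block, with $2^{q-1}-1$ gates of $q$ parents each. There is also a **sparse** $q$-block, with between $2^{q-3}$ and $2^{q-1}$ gates of at most 4 parents each.*

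A long chain of blocks can be diagnosed with three probes per block, which saves a factor of order $2^q$. The extremal network places a dense chain beside a sparse chain that is about $2^{q/2}$ times longer. The dense chain then holds most of the parameters, while the sparse chain consumes most of round-robin's budget. Dividing the budget equally between the chains saves the remaining factor of order $2^{q/2}$.

## 5. Conclusions

We determined, up to a constant factor, how much round-robin can lose against the best allocation at each treewidth. For trees with large budgets we found the exact worst-case constant, and identified paths as the only trees with no loss. Sequential policies escape these limits, even on a chain.

Our extremal priors concentrate near deterministic tables, so the loss may be much smaller for noisy networks. It remains to find the corresponding rates for non-binary variables, and the exact price of an arbitrary tree.

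## Appendix: Proofs

### A.1. Three Bounds on the Risk

Put $a_r=\alpha_r+\beta_r$ and $b_r=a_r/p_r$. For an allocation, put $m_r=\mathbb E[\sum_jv_r(S_j)\mid\theta_{-r}]$, where $\theta_{-r}$ denotes all parameters except $\theta_r$.

**Lemma 1.** *$J(\mathrm{RR}_n)\le\sum_r\mathbb E\frac1{b_r+n}$, and $\limsup_n nJ(\mathrm{RR}_n)\le D/2$.*

*Proof.* Let $h(t)=t\big(\Gamma'(t+1)/\Gamma(t+1)-\ln t\big)$. The standard digamma bounds give $\frac12-\frac1{12t}<h(t)<\frac12$. A $\mathrm{Beta}(\alpha,\beta)$ variable with $s=\alpha+\beta\ge2$ therefore has expected divergence from its mean equal to
$$\frac{h(\alpha)+h(\beta)-h(s)}s\le\frac1{2s}+\frac1{12s^2}=:\frac{\gamma(s)}{s+1},$$
where $\gamma(s)\le1$ and $\gamma(s)\to\frac12$.

With complete data the posterior is a product of Betas. Row $r$ has $s=a_r+N$, where $N\sim\mathrm{Bin}(n,p_r)$ given $\theta$. So it contributes at most $\mathbb E[p_r\gamma(a_r+N)/(a_r+N+1)]$ to (1).

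With $N'\sim\mathrm{Bin}(n-1,p_r)$,
$$1=\mathbb E_\theta\frac{a_r}{a_r+N}+np_r\,\mathbb E_\theta\frac1{a_r+N'+1}\ge(a_r+np_r)\,\mathbb E_\theta\frac1{a_r+N+1}.$$
This proves the first claim. It also shows that $np_r\mathbb E_\theta[\gamma(a_r+N)/(a_r+N+1)]\le1$. The limit superior of this quantity is at most $\frac12$, because $P_\theta(N\le K)$ decays exponentially for each fixed $K$. The reverse Fatou lemma gives the second claim. ∎

**Lemma 2.** *(a) Every allocation has $J(A)\ge\frac1{32}\sum_r\mathbb E\frac1{b_r+m_r}$.*

*(b) Fix the prior. As $M\to\infty$, uniformly over allocations with $\sum_r\mathbb Em_r\le M$, we have $J(A)\ge(1-o(1))D^2/(2M)$.*

*Proof.* Condition on $\theta_{-r}$, and write $\theta_r=\sin^2\phi$ and $\bar\theta_r=\sin^2\hat\phi$ with angles in $(0,\pi/2)$. The prior density of $\phi$ is $f\propto\sin^{2\alpha_r-1}\phi\,\cos^{2\beta_r-1}\phi$. The data have Fisher information $F=4p_r\sum_jv_r(S_j)$ about $\phi$, so $\mathbb E_fF=4p_rm_r$.

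(a) The density $f$ is log-concave. If $x_0$ is its mode, integrating $f(\frac{x+x_0}2)^2\ge f(x)f(x_0)$ gives $\int f^2\ge f(x_0)/2$. So the density $\mu=f^2/\int f^2$ satisfies $\mu\le2f$.

Under $\mu$ we have $\theta_r\sim\mathrm{Beta}(2\alpha_r-\frac12,2\beta_r-\frac12)$. Both $\mu$ and $\mu'$ vanish at the endpoints, so the Fisher information of $\mu$ is
$$I_\mu=\mathbb E_\mu[-(\ln\mu)'']=(2a_r-2)\left(\frac{4\alpha_r-2}{2\alpha_r-3/2}+\frac{4\beta_r-2}{2\beta_r-3/2}\right)\le16a_r.$$
The van Trees inequality, $\mathbb E_\mu(\hat\phi-\phi)^2\ge1/(I_\mu+\mathbb E_\mu F)$, now yields
$$\mathbb E_f(\hat\phi-\phi)^2\ge\frac1{2(16a_r+8p_rm_r)}.$$
By Jensen's inequality, $\mathrm{kl}(\theta_r,\bar\theta_r)\ge-2\ln\cos(\hat\phi-\phi)\ge(\hat\phi-\phi)^2$. Substituting in (1) proves (a).

(b) Fix $\eta\in(0,1)$. Multiplying $f$ by the square of a smooth cutoff and normalizing gives a density $\mu$ with compact support in $(0,\pi/2)$, with $I_\mu<\infty$ and $(1-\eta)\mu\le f$. Let $g$ clip its argument to $[-\kappa,\kappa]$. For small $\kappa$, Taylor's formula and the monotonicity of $\mathrm{kl}(\theta_r,\cdot)$ on either side of $\theta_r$ give $\mathrm{kl}\ge2(1-\eta)g(\hat\phi-\phi)^2$ on this support.

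Put $\sigma^2=\mathbb E_\mu g(\hat\phi-\phi)^2$, and let $\ell$ be the likelihood. Integration by parts and Cauchy–Schwarz give
$$P_\mu(|\hat\phi-\phi|<\kappa)=\mathbb E_\mu\big[g(\hat\phi-\phi)\,\partial_\phi\ln(\mu\ell)\big]\le\sigma\sqrt{I_\mu+\mathbb E_\mu F}.$$
The complementary event has probability at most $\sigma/\kappa$. Hence
$$\sigma^{-2}\le\left(\sqrt{I_\mu+\mathbb E_\mu F}+\frac1\kappa\right)^2\le\frac{I_\mu+\mathbb E_\mu F}{1-\eta}+\frac1{\eta\kappa^2}.$$
It follows that $\mathbb E_f\,\mathrm{kl}\ge(1-\eta)^4/(2(p_rm_r+K))$, where $K$ depends only on $\eta$ and the prior.

Choose $\delta>0$ with $P(p_r\ge\delta)\ge1-\eta$ for all $r$. Restricting (1) to these events and applying Cauchy–Schwarz gives
$$J(A)\ge\frac{(1-\eta)^6D^2}{2(M+DK/\delta)}.\qquad∎$$

A *round* is a deterministic procedure that makes at most $c$ probes of fresh instances. Let $F(\theta)$ be its Fisher information matrix, and $I(\theta)$ that of one complete instance.

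**Lemma 3.** *If a non-sequential round has $F(\theta^*)$ nonsingular, then*
$$\Pi_\infty(\mathcal G)\ge\frac{dD}{c\,\operatorname{tr}\big(I(\theta^*)F(\theta^*)^{-1}\big)}.$$
*For a sequential round, the same bound holds for $\Pi^{\rm seq}_\infty$.*

*Proof.* Take the prior in A1 centered at $\theta^*$, with $a$ so large that all $\alpha_r,\beta_r>4$. Let a *trial* consist of $k\ge0$ rounds and one complete instance, and run $N$ trials.

We use the Bernstein–von Mises theorem for posterior means (van der Vaart, 1998, Theorems 10.1 and 10.8). It gives $\sqrt N(\bar\theta-\theta)\Rightarrow\mathcal N(0,H^{-1})$ under $\theta$, provided that:

- the model is differentiable in quadratic mean at $\theta$, with nonsingular information $H$;
- there are uniformly consistent tests of $\theta$ against the complement of each neighborhood;
- the prior has bounded support, and a continuous positive density near $\theta$.

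A trial has finitely many outcomes, with positive polynomial probabilities, and $H=kF+I$. The relative frequencies in the complete instances supply the tests. So the theorem applies, and $N\,\mathrm{KL}(p_\theta\|p_{\bar\theta})$ converges in law to a quadratic form with mean $\frac12\operatorname{tr}(IH^{-1})$.

To pass to expectations over the prior, we bound the second moment of $N\,\mathrm{KL}$. We have
$$\mathrm{KL}\le\sum_r\frac{(\theta_r-\bar\theta_r)^2}{\bar\theta_r(1-\bar\theta_r)}.$$
By Jensen's inequality, $\mathbb E(\bar\theta_r(1-\bar\theta_r))^{-4}\le\mathbb E(\theta_r(1-\theta_r))^{-4}<\infty$. Let $\hat\theta_r$ be the relative frequency in the complete instances, or $\frac12$ if the row never occurs. Conditional expectation contracts $L^8$, so binomial moment bounds give
$$\mathbb E(\theta_r-\bar\theta_r)^8\le2^8\,\mathbb E(\theta_r-\hat\theta_r)^8=O(N^{-4}\,\mathbb Ep_r^{-4}).$$
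Here $\mathbb Ep_r^{-4}<\infty$, as $p_r$ is at least the probability of one complete configuration. Cauchy–Schwarz now bounds $\mathbb E(N\,\mathrm{KL})^2$. Therefore $NJ\to\frac12\mathbb E\operatorname{tr}(IH^{-1})$.

The case $k=0$ gives $nJ(\mathrm{RR}_n)\to D/2$. A trial costs at most $kc+d$, so the price is at least
$$\frac{dD}{(kc+d)\,\mathbb E\operatorname{tr}\big(I(kF+I)^{-1}\big)}.$$
The trace is continuous in $\theta$ and at most $D$. Let $a\to\infty$, so that the prior concentrates at $\theta^*$, and then let $k\to\infty$. ∎

### A.2. Proof of Proposition 4

**Part (i).** The variables $\psi_r/\sqrt{p_r}$ are orthonormal, and $\mathbb E_\theta[\psi_r\mid\mathbf X_Z]$ is a multiple of the marginal score $\partial_{\theta_r}\ln p_\theta(\mathbf X_Z)$. Bessel's inequality therefore gives:

> (∗) If $S\subseteq Z$, and all marginal scores of $\mathbf X_Z$ lie in a space of dimension $m$, then $\sum_rv_r(S)\le\sum_rv_r(Z)\le m$.

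Root a tree decomposition. Mark one bag containing each node of $S$, and close the marked set under least common ancestors. At most $2|S|$ bags are marked. Let $Z$ be their union.

Each component of unmarked bags is adjacent either to one marked bag, or to a marked bag and its nearest marked ancestor. Each variable outside $Z$ occurs in only one component. Summing out these variables writes $p_\theta(\mathbf x_Z)$ as a product with one factor per marked bag, depending only on that bag and its nearest marked ancestor. So the scores lie in a space of dimension at most $2|S|\cdot4^{w+1}$, and (∗) applies.

**Part (ii).** Say that $C\subseteq V$ *screens* $W\subseteq V$ if $C$ meets every directed path from $W$ to $S$, including paths of length zero.

*Step 1: if $C$ screens $W$, then the rows of the nodes in $W$ satisfy $\sum p_rv_r(S)\le2^{|C|}-1$.*

Generate $X_i=\mathbf 1\{\omega_i\le\theta_{(i,\mathbf U_i)}\}$ from independent uniform variables $\omega_i$. Let $T$ be the set of nodes having a directed path to $S$ that avoids $C$. Then $W\cap T=\emptyset$. Also, $T\cup C$ contains $S$ and all parents of nodes in $T$. Thus $\mathbf X_S$ is a function of $(\mathbf X_C,\omega_T)$, and
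$$p_rv_r(S)\le\mathbb E_\theta\big[\mathbb E_\theta[\psi_r\mid\mathbf X_C,\omega_T]^2\big].$$

Condition on $\omega_T$. The $\psi_r$ belonging to $W$ are still centered, with second moments at most 1. They are also still orthogonal. Indeed, two rows of one node have disjoint supports, and for two different nodes we can average first over the $\omega_i$ of the later one. The centered functions of $\mathbf X_C$ form a space of dimension at most $2^{|C|}-1$, so Bessel's inequality proves the claim.

*Step 2: screens from linear algebra.*

Give the arcs $j\to i$ algebraically independent real weights $\lambda_{ij}$. Define the unitriangular matrix $M$ by $(Mz)_i=z_i-\sum_{j\to i}\lambda_{ij}z_j$. Let $g_i\in\mathbb R^S$ be column $i$ of $M^{-1}$ restricted to $S$, and let $\langle W\rangle=\operatorname{span}\{g_i:i\in W\}$.

Suppose there are $t$ vertex-disjoint paths from $W$ to $S$. The minor of $M^{-1}$ indexed by their ends and starts is an integer polynomial in the weights. It equals $\pm1$ when the arcs of these paths have weight 1 and all other arcs have weight 0. So it is nonzero, and $\dim\langle W\rangle\ge t$. By Menger's theorem, $W$ has a screen of size at most $\dim\langle W\rangle$.

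*Step 3: the two sides of a bag share at most $w+1$ dimensions.*

By duplicating bags, we may take a rooted decomposition in which each bag has at most two children, and each node $i$ is assigned its own leaf, which contains its family. Let $V_t$ be the set of nodes assigned to leaves in the subtree at bag $t$. We claim that
$$\dim\big(\langle V_t\rangle\cap\langle V\setminus V_t\rangle\big)\le w+1.\tag{2}$$

On the space $\{z\in\mathbb R^V:z_S=0\}$, define $\Phi(z)=\sum_{i\in V_t}(Mz)_i\,g_i$. The image of $\Phi$ contains the intersection in (2). Indeed, if $y=\sum_{i\in V_t}c_ig_i=-\sum_{i\notin V_t}c_ig_i$, then $z=M^{-1}c$ has $z_S=0$ and $\Phi(z)=y$.

Now suppose that $z$ also vanishes on bag $t$. Let $z'$ equal $z$ on the nodes occurring in the subtree at $t$, and zero elsewhere. For $i\in V_t$, the family of $i$ occurs in this subtree, so $(Mz')_i=(Mz)_i$. For $i\notin V_t$, the family meets the subtree's nodes only within bag $t$, so $(Mz')_i=0$. Hence $\Phi(z)=(M^{-1}Mz')_S=z'_S=0$. So $\Phi(z)$ depends on at most $w+1$ coordinates of $z$, which proves (2).

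*Step 4: covering the nodes.*

Start with $E=V$. While $\langle E\rangle\ne0$, choose a lowest bag $t$ with $\langle E\setminus V_t\rangle\ne\langle E\rangle$. One exists because the root qualifies.

If $t$ is a leaf, record the singleton $E\cap V_t$. Otherwise, record $E\cap V_{t'}$ for each child $t'$ of $t$. By the choice of $t$, we have $\langle E\cap V_{t'}\rangle\subseteq\langle E\setminus V_{t'}\rangle$. So (2) shows that each recorded set spans at most $w+1$ dimensions. Then delete $V_t$ from $E$.

Each iteration lowers $\dim\langle E\rangle$, which starts at no more than $|S|$. Thus at most $2|S|$ sets are recorded, and by Step 2 each has a screen of size at most $w+1$. The nodes left at the end have an empty screen. Step 1 gives $\sum_rp_rv_r(S)\le2|S|\cdot2^{w+1}$. ∎

### A.3. Proof of Proposition 3: Upper Bound

Let $|A|\le nd$, and put
$$R=\sum_r\mathbb E\frac1{b_r+n},\qquad Y=\sum_r\mathbb E\frac1{b_r+m_r}.$$
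By Lemmas 1 and 2(a), it suffices to show that $R\le13\cdot2^{3w/2}\,Y$.

As $p_r$ is a function of $\theta_{-r}$, Proposition 4 gives
$$\sum_r\mathbb Em_r\le8\cdot4^wnd,\qquad\sum_r\mathbb E[p_rm_r]\le4\cdot2^wnd.$$
Also $\sum_rp_rb_r=\sum_ra_r=ad$, and $\sum_r\sqrt{p_r}\ge\sum_rp_r=d$. By Cauchy–Schwarz,
$$Y\ge\frac{\big(\sum_r\mathbb E\sqrt{p_r}\big)^2}{\sum_r\mathbb E[p_r(b_r+m_r)]}\ge\frac d{a+4\cdot2^wn}.\tag{3}$$

*Case $a\ge2^wn$.* The function $p_r$ is multilinear in the independent parameters, so $\mathbb Ep_r=p_r(\theta^*)=a_r/a$. Each node has at most $w$ parents, so $D\le2^wd$. Using (3),
$$R\le\sum_r\frac{\mathbb Ep_r}{a_r}=\frac Da\le5\cdot2^w\,Y.$$

*Case $a<2^wn$.* Here (3) gives $d/n\le5\cdot2^wY$. For $K\ge1$ and $b>0$, $m\ge0$,
$$\frac1{b+n}\le\frac K{b+m}+\frac m{Kn^2},$$
since the first term suffices when $m\le Kn$, and the second otherwise. Hence
$$R\le KY+\frac{8\cdot4^wd}{Kn}\le\Big(K+\frac{40\cdot8^w}K\Big)Y.$$
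Take $K=\sqrt{40}\cdot2^{3w/2}$, and note that $2\sqrt{40}<13$. ∎

### A.4. Proof of Proposition 5

The rows of the roots have $v_r(S)=1$. Let $r=(i,\mathbf u)$ belong to a gate, and let $p^\circ=2^{-|\mathbf U_i|}=\lim_{\varepsilon\to0}p_r$.

The observed roots determine all fault-free values. The discrepancy between $\mathbf X_S$ and its fault-free value is the sum of the syndromes of the faulty gates. Let $H$ be the observable event that the fault-free value of $\mathbf U_i$ is $\mathbf u$ and that the discrepancy is the syndrome of $i$.

Up to an event of probability $O(\varepsilon^2)$, $H$ says that $i$ is the only faulty gate and $\mathbf U_i=\mathbf u$. On that event $\psi_r=\pm\sqrt{(1-\varepsilon)/\varepsilon}$ with a fixed sign, and $|\psi_r|=O(\varepsilon^{-1/2})$ always. Therefore
$$p_rv_r(S)\ge\frac{(\mathbb E_\theta[\psi_r\mathbf 1_H])^2}{P_\theta(H)}=\frac{(p^\circ)^2\varepsilon\,(1+O(\varepsilon))}{p^\circ\varepsilon\,(1+O(\varepsilon))}\longrightarrow p^\circ.\qquad∎\tag{4}$$

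Let $I_S$ be the Fisher information of $\mathbf X_S$. The matrix $\mathrm{Id}-I^{-1/2}I_SI^{-1/2}$ is positive semidefinite, with trace $\sum_r(1-v_r(S))$. So we also obtain
$$I^{-1/2}I_SI^{-1/2}\to\mathrm{Id}.\tag{5}$$

### A.5. Proof of Proposition 6

All arithmetic on bits and vectors is over $\mathbb F_2$.

**The dense block.** Let $P(x)=x^q+\sum_{k=1}^q\gamma_kx^{q-k}$ be the product of $x+1$ and a primitive polynomial of degree $q-1$. Then $\gamma_q=1$.

Put $N=2^{q-1}-1$. The gates are $0,\dots,N-1$, the inputs are $N,\dots,N+q-1$, and the outputs are $0,\dots,q-1$. Gate $t$ has parents $t+1,\dots,t+q$. It designates $t+k$ exactly when $\gamma_k=1$ and $t+k\ge q$.

Gate $t$ always designates $t+q$. So every $q$ consecutive nodes are a bijective function of the inputs, which gives (B1).

By induction on $t$, the syndrome of gate $t$ is the coefficient vector of $x^t\bmod P$. These vectors are distinct for $t<N$ by primitivity, and have odd weight because $P(1)=0$. This gives (B2). The windows of $q+1$ consecutive nodes give (B3).

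**The sparse block.** We first list the syndromes, and then wire a network that has them.

*The syndromes.* Let $e_1,\dots,e_q$ be the unit vectors, let $e_*=e_1+e_2+e_3$, and put
$$\tau_s=\sum_{k=4}^s(e_*+e_k),\qquad\tau_3=0.$$
For $s\ge4$, the vector $\tau_s$ has even weight, and its last nonzero coordinate is $s$.

Take $q$ registers, initially holding $e_1,\dots,e_q$. A *sweep of length $s$* adds $\tau_s$ to each of the registers $1,\dots,s$. For $t=1,\dots,2^{q-5}-1$, perform a sweep of length $6+\nu(t)$, where $2^{\nu(t)}$ is the largest power of 2 dividing $t$. This is the update order of the reflected Gray code. In particular, between two sweeps of equal length there is a longer one.

Let $\xi_s$ be the parity of the number of sweeps of length $s$ so far. Register $j$ holds
$$h_j=e_j+\sum_{s\ge\max(j,6)}\xi_s\tau_s,$$
which has odd weight. The bits $\xi_s$ in this sum themselves follow a Gray code, so no register returns to an earlier content.

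Different registers never hold the same vector either, even at different times. To see this, use the basis $e_1,e_2,e_3,\tau_4,\dots,\tau_q$, in which $e_j=e_*+\tau_{j-1}+\tau_j$ for $j\ge4$. The first three coordinates identify registers 1, 2 and 3. Among the other registers:

- register 4 involves $\tau_4$ but not $\tau_5$;
- register 5 involves both $\tau_4$ and $\tau_5$;
- for $j\ge6$, the first $\tau$ involved in register $j$ is $\tau_{j-1}$.

We create one gate for each vector ever held in a register. There are at least $q+6(2^{q-5}-1)\ge2^{q-3}$ gates. As their vectors are distinct and of odd weight, there are at most $2^{q-1}$.

*The wiring.* The vector $h_j+h_{j+1}=e_j+e_{j+1}+\xi_j\tau_j$, where the last term is absent for $j<6$, has even weight and last nonzero coordinate $j+1$. So these differences, for $j<s$, span all even-weight vectors supported on $\{1,\dots,s\}$. Hence $\tau_s$ is a sum of some of $h_1,\dots,h_s$. As $h_1$ has odd weight, the $q$ registers also form a basis between sweeps.

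A sweep that replaces $x_1,\dots,x_s$ with $y_1,\dots,y_s$ can therefore be written, for some $\Lambda\subseteq\{1,\dots,s\}$, as
$$y_1=\sum_{j\in\Lambda}x_j,\qquad y_j=y_{j-1}+x_{j-1}+x_j\quad(2\le j\le s).\tag{6}$$
Draw an arc from the gate on the left of each equation to every gate on its right. Draw an arc from input $j$ to the final content of register $j$. All parents are designated, and the outputs are $e_1,\dots,e_q$.

The outputs have no children, and the syndrome of any other gate is the sum of the syndromes of its children. So by (6), the syndrome of each gate is its own vector, which proves (B2).

A gate $x$ of register $j$ has at most four parents, of two kinds:

- Its *later* parents. If a sweep $y$ overwrites $x$, these form a nonempty subset of $\{y_1,y_j,y_{j+1}\}$. Otherwise its only later parent is input $j$.
- The gate $x^+$ written into register $j+1$ by the sweep that wrote $x$, if there is one.

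*Proof of (B3).* Start with the bag of outputs. For each sweep, with $x_1,\dots,x_q$ the contents before it, append the bags
$$\{y_1,\dots,y_{j+1}\}\cup\{x_j,\dots,x_q\},\qquad j=1,\dots,s-1.$$
Finally, with $x_1,\dots,x_q$ the final contents, append the bags $\{\text{inputs }1,\dots,j\}\cup\{x_j,\dots,x_q\}$ for $j=1,\dots,q$.

Each bag has at most $q+2$ nodes, and each node occupies consecutive bags. Any sweep that overwrites register $j+1$ also overwrites register $j$. So $x^+$ remains in its register for as long as $x$ does. Hence the family of $x_j$ lies in bag $\min(j,s-1)$ of the sweep that overwrites it, or in the $j^{th}$ final bag.

*Proof of (B1).* Without faults, inputs $z_1,\dots,z_q$ produce the output vector $o=\sum_jz_jh_j$, where the $h_j$ are the final contents. These form a basis, so the map is bijective.

Write $[x]$ for the fault-free bit at gate $x$. We claim that, between sweeps, the $j^{th}$ coordinate of $o$ in the current basis is the XOR of the later parents of the gate in register $j$. This holds at the end. Suppose it holds just after a sweep of length $s$, when the coordinates are $c_1,\dots,c_q$. With the convention $[y_{s+1}]=0$, we have $[y_j]=c_j+[y_{j+1}]$, so
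$$[y_j]=c_j+\dots+c_s.\tag{7}$$
By (6),
$$\sum_{j\le s}c_jy_j=[y_1]\sum_{j\in\Lambda}x_j+\sum_{j=2}^s[y_j]\,(x_{j-1}+x_j).$$
So the coordinates just before the sweep are $c'_k=c_k$ for $k>s$, and
$$c'_k=\mathbf 1\{k\in\Lambda\}[y_1]+\mathbf 1\{k\ge2\}[y_k]+[y_{k+1}]\qquad(k\le s).\tag{8}$$
This proves the claim by backward induction.

Now let $x$, in register $j$, be overwritten by this sweep. By (7), the bits $[y_1],\dots,[y_s],c_{s+1},\dots,c_q$ are independent and uniform. So the later parents of $x$ are jointly uniform.

If $x^+$ exists, then $x$ was written by a sweep of length $s'>j$. All intervening sweeps are shorter than $j$. Hence $s'\ne s$, and the coordinates from $j$ onward did not change in between. By (7), $[x^+]=c'_{j+1}+\dots+c'_{s'}$. There are two cases:

- If $s'>s$, this sum involves $c_{s'}$.
- If $s'<s$, then by (8) it telescopes and involves $[y_{s'+1}]$, where $j+2\le s'+1\le s$.

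In both cases $[x^+]$ is independent of the later parents.

Finally, if $x$ is never overwritten, its parents carry $z_j$ and, when $x^+$ exists, $z_{j+1}+\dots+z_{s'}$. These are independent as well. ∎

### A.6. Proof of Proposition 3: Lower Bound

For $w\le6$ the claimed bound is below 1. So let $q=w-1\ge6$.

Chain $L\ge q$ copies of a block, using the outputs of each copy as the inputs of the next. After each block add a *check* gate, which takes the XOR of that block's outputs. By (B3), the chain has treewidth at most $q+1=w$. Let $S$ consist of the first inputs, the last outputs and all checks, so that $|S|=2q+L\le3L$.

This set diagnoses the chain. Uniformity of parents follows from (B1). A fault at a check flips that check alone. A fault inside a block flips no earlier check, and it flips the block's own check because its syndrome has odd weight. It also changes the last outputs by the image of that syndrome under an invertible map determined by the block. So the first flipped check identifies the block, and the last outputs identify the gate.

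Let $\mathcal G$ be the disjoint union of a dense chain with $L_1=q$ blocks and a sparse chain with $L_2=tq$ blocks, where $t=\lceil2^{q/2}\rceil$. Let $k_1,k_2$ be the sizes of their diagnosing sets, and $D_1,D_2$ their numbers of rows. By Proposition 6,
$$\tfrac12L_14^q\le D_1\le L_14^q,\qquad D_2\le10L_22^q,\qquad d\ge L_22^{q-3}.$$

Let a round probe the first set on $k_2$ instances and the second set on $k_1$ instances, so that $c=2k_1k_2$. By (5), $\operatorname{tr}(IF^{-1})\to D_1/k_2+D_2/k_1$ as $\varepsilon\to0$. Since $2^{q/2}\le t\le2\cdot2^{q/2}$, Lemma 3 gives
$$\Pi_\infty(\mathcal G)\ge\frac{dD}{2(k_1D_1+k_2D_2)}\ge\frac{t\,8^q/16}{6\cdot4^q+60\,t^22^q}\ge\frac{4^q}{1056\,t}\ge\frac{2^{3q/2}}{2112}\ge\frac{2^{3w/2}}{6000}.\qquad∎$$

### A.7. Proof of Proposition 1

Here $D=2d-1$. By Lemmas 1 and 2(b), if $\sum_rv_r(S)\le\rho|S|$ for all $\theta$ and $S$, then $\Pi_\infty\le\rho d/D$.

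A singleton $S$ has $\sum_rv_r(S)\le1$ by (∗). For $|S|\ge2$, let $Z$ consist of $S$ and the branch points of the smallest subtree containing $S$. Then $z=|Z|\le2|S|-2$. The law of $\mathbf X_Z$ factorizes over the edges of a tree on $Z$. So its scores are centered combinations of the constant, the $z$ variables, and the $z-1$ edge products. By (∗),
$$\frac{\sum_rv_r(S)}{|S|}\le\frac{2z-1}{|S|}\le\frac{2(2z-1)}{z+2}\le\frac{2D}{d+2}.$$
This proves the upper bound. On a path $Z=S$, so the ratio is at most $2-1/d=D/d$, and $\Pi_\infty=1$.

For the lower bound, re-root the tree at a leaf. This is a smooth reparametrization of the same positive distributions, so it leaves the trace in Lemma 3 unchanged. Let each non-root node be a gate that copies its parent, and let $S$ be the $d-d_3$ nodes of degree at most 2.

The syndrome of a node marks the members of $S$ in its subtree. Every leaf is probed, and every unprobed node has at least two children. So these sets are nonempty and distinct, and $S$ diagnoses the tree. Lemma 3 and (5) give $\Pi_\infty\ge d/(d-d_3)$, which exceeds 1 unless the tree is a path. When all degrees are 1 or 3, we have $d-d_3=(d+2)/2$. ∎

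### A.8. Proof of Proposition 2

A policy with budget $\mathcal B$ can be simulated from $\mathcal B$ complete instances. Given complete data, $p_{\bar\theta}$ is the posterior predictive distribution, which minimizes the expected KL divergence among all estimates. So the policy has risk at least $J(\mathrm{RR}_{\mathcal B})$, which is at least $(1-o(1))D/(2\mathcal B)$ by Lemma 2(b). With Lemma 1, this gives $\Pi_\infty^{\rm seq}\le d$.

On the chain, let $X_1$ be a fair coin, and let every other node copy its parent with fault probability $\varepsilon$. A round probes $X_1$ and $X_d$ on $k$ instances, and then completes the first instance, if any, in which they differ. It costs at most $2k+d$.

The root is observed in all $k$ instances. For any other row $r=(i,u)$, let $H$ be the observable event that the completed instance has exactly one fault, at $i$, with $X_{i-1}=u$. Up to probability $O(\varepsilon^2)$, this is the event that the $k$ instances contain just one fault, of this type. Thus $P_\theta(H)=\frac k2\varepsilon\,(1+O(\varepsilon))$.

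On that event, the sum of $\psi_r$ over the $k$ instances is $\pm\varepsilon^{-1/2}(1+O(\varepsilon))$, with a fixed sign. The calculation in (4) now shows that each diagonal entry of $I^{-1/2}FI^{-1/2}$ tends to $k$. Since $F\preceq kI$, the whole matrix tends to $k\,\mathrm{Id}$. Lemma 3 gives $\Pi^{\rm seq}_\infty\ge dk/(2k+d)$, which tends to $d/2$ as $k\to\infty$. ∎
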